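# Beyond RYU: the smallest safe ball for a given loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study "safe" balls, that is, balls certified to contain the dual solution of a convex problem $\min_x f(Ax)+g(x)$. We identify the smallest safe region that can be deduced from the data used by the RYU ball of Tran, Elvira, Dang and Herzet. For any separable loss $f$, smooth or not, we compute a ball enclosing this region in nearly linear time, with radius within a factor $1+\varepsilon$ of the optimum. In sparse logistic regression the gain over the RYU ball is unbounded, even when the latter uses the best certifiable local curvature. We also give two explicit balls that improve on the RYU ball under its own hypotheses. One of them is optimal among methods that make few queries to the loss.

## 1. Introduction

### 1.1. Context and state of the art

Let $A\in\mathbb R^{m\times n}$ and let $f,g$ be proper, closed, convex functions. We are interested in the pair of problems

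$$x^\star\in\arg\min_{x\in\mathbb R^n}\ P(x):=f(Ax)+g(x),\tag{P}$$

$$u^\star\in\arg\max_{u\in\mathbb R^m}\ D(u):=-f^*(-u)-g^*(A^{\mathsf T}u).\tag{D}$$

A set is *safe* if it contains every solution of (D). Safe screening [6] uses such sets to remove variables from (P), and smaller sets remove more variables.

Suppose that $\nabla f$ is $\alpha^{-1}$-Lipschitz and that $\mathrm{GAP}:=P(x)-D(u)$ is finite. The GAP ball [7, 12] is the safe ball with center $u$ and squared radius $2\,\mathrm{GAP}/\alpha$. Tran, Elvira, Dang and Herzet [18] proved that a smaller ball, the RYU ball, is also safe. With $p:=-\nabla f(Ax)$, it is given by

$$c_{\rm RYU}=\frac{u+p}{2},\qquad r_{\rm RYU}^2=\frac{\mathrm{GAP}}{\alpha}-\frac{\|u-p\|^2}{4}.\tag{1.1}$$

They also showed that ten earlier safe balls are instances or supersets of it. To our knowledge, it is the best ball available at this level of generality.

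Related work goes in three directions.

- Dantas, Soubies and Févotte [5] replace $\alpha$ in the GAP ball by a local constant. Herzet, Elvira and Dang [9] avoid smoothness with tests that use no safe region.
- For least squares, the homogeneity of a norm $g$ gives domes [17, 20] and the dynamic EDPP ball [20]. The latter is a RYU ball at a rescaled pair $(tx,u)$ [18].
- Liu, Zhao, Wang and Ye [11] obtain safe regions from variational inequalities. They write this inequality for the logistic loss, but leave its use as future work.

These results do not say how small a safe ball can be when the loss is not quadratic, or whether the smallest one can be computed. We address both questions.

### 1.2. Contributions

We first determine the smallest safe region that can be deduced from $(f,Ax,u,\mathrm{GAP})$, the data entering (1.1) (Theorem 4.1). It need not be convex. Our main result is that, for separable $f$, its smallest enclosing ball can be approximated within a factor $1+\varepsilon$ in $\tilde O(m/\varepsilon^3)$ operations (Theorem 4.2). This requires neither smoothness nor any further product with $A$.

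We then drop separability and work under the hypotheses of [18]. We obtain the *Fitzpatrick ball* (Theorem 4.3) and the *proximal ball* (Theorem 4.4). Propositions 4.5 to 4.7 compare the three balls with earlier ones; see Table 1.

| Ball | Loss | Relation to the RYU ball | Optimality |
|---|---|---|---|
| Theorem 4.2 | separable | ratio of radii can tend to $0$ | smallest up to $1+\varepsilon$ |
| Fitzpatrick | smooth | subset; $r^2/r_{\rm RYU}^2$ can approach $1/2$ for the logistic loss | not claimed |
| Proximal | smooth | $3/4\le r^2/r_{\rm RYU}^2\le1$ | smallest with fewer than $m/2-2$ queries |

*Table 1. The safe balls constructed in this paper.*

Optimality is always relative to the data listed above. More information on $A$ or $g$ may give smaller regions. For least squares, the RYU ball is already the smallest region and there is no gain from these data.

Several tools are borrowed. We use the Fitzpatrick function [8], which replaces Fenchel–Young losses in [15]. Our algorithm uses list trimming from knapsack approximation schemes [10] and the enclosing-ball iteration of [1, 21]. Our lower bound is a resisting-oracle argument in the sense of [13]. Sets of possible minimizers are characterized for other kinds of data in [22].

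### 1.3. Paper organization

Sections 2 and 3 fix the notation and the hypotheses. Section 4 states the results and compares them with earlier balls. The proofs are in Appendices A to C.

## 2. Notations

The norm $\|\cdot\|$ is Euclidean and $\mathcal B(c,r)$ is the closed ball with center $c$ and radius $r$. For a proper, closed, convex function $\psi$, we write $\psi^*$, $\partial\psi$ and $\mathrm{prox}_\psi$ for its conjugate, subdifferential and proximal operator. We set

$$\mathrm{Fen}_\psi(a,b):=\psi(a)+\psi^*(b)-\langle a,b\rangle,$$

$$\mathrm{Fitz}_\psi(a,b):=\sup\{\langle a-a',b'-b\rangle:\ b'\in\partial\psi(a')\}.$$

The second quantity is the Fitzpatrick function of $\partial\psi$ minus $\langle a,b\rangle$. It is also called the Haraux function [4]. One has $0\le\mathrm{Fitz}_\psi\le\mathrm{Fen}_\psi$ (Lemma A.1). Finally, $\operatorname{logit}s:=\log\frac{s}{1-s}$, applied entrywise to vectors.

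## 3. Optimization framework

We always assume (H1). The other two hypotheses are used only where stated.

- **(H1)** $f$ and $g$ are proper, closed and convex, and some primal-dual pair has zero gap.
- **(H2)** $f$ is differentiable on $\mathbb R^m$ and $\nabla f$ is $\alpha^{-1}$-Lipschitz.
- **(H3)** $f$ is separable: $f(w)=\sum_{i=1}^m f_i(w_i)$.

Under (H2), a pair with zero gap exists as soon as (P) has a minimizer [18, Section 3]. Thus (H1)–(H2) are exactly the hypotheses of the RYU theorem.

For any pair, the definitions give

$$P(x)-D(u)=\mathrm{Fen}_f(Ax,-u)+\mathrm{Fen}_g(x,A^{\mathsf T}u).$$

Hence $(x^\star,u^\star)$ has zero gap if and only if

$$-u^\star\in\partial f(Ax^\star),\qquad A^{\mathsf T}u^\star\in\partial g(x^\star).\tag{3.1}$$

By (H1), every dual solution belongs to such a pair.

From now on, $(x,u)$ is a fixed pair with finite gap. We write

$$z:=Ax,\qquad \phi(v):=\mathrm{Fen}_f(z,-v),\qquad F:=\phi(u),\qquad G:=\mathrm{Fen}_g(x,A^{\mathsf T}u).$$

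Then $G=\mathrm{GAP}-F$ is determined by $(f,z,u,\mathrm{GAP})$. Under (H2) we also use $p=-\nabla f(z)$ and the convex function $\omega:=f^*-\frac\alpha2\|\cdot\|^2$.

## 4. The smallest safe ball and its connection to the state of the art

For $\Gamma\ge0$, define

$$\mathcal E(\Gamma):=\{v:\ \exists z'\text{ with }-v\in\partial f(z')\text{ and }\langle z-z',v-u\rangle\le\Gamma\}.\tag{4.1}$$

Let $R(\Gamma)$ be the radius of the smallest ball containing this set. It is finite whenever $z$ is interior to $\operatorname{dom}f$ (Lemma A.2). For $z=0$ and $\Gamma=0$, the inequality in (4.1) is the variational inequality of [11].

Call a problem $(f,\tilde g,\tilde A)$ *compatible* if it satisfies (H1) and has a pair $(\tilde x,u)$ with $\tilde A\tilde x=z$ and the same gap as $(x,u)$. The number of columns of $\tilde A$ is arbitrary.

**Theorem 4.1 (Smallest safe region).**

*i) The set $\mathcal E(\Gamma)$ is safe for every $\Gamma\ge\mathrm{Fitz}_g(x,A^{\mathsf T}u)$, and in particular for $\Gamma=G$.*

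*ii) The dual solutions of the compatible problems form a dense subset of $\mathcal E(G)$.*

Consequently, $R(G)$ is the smallest radius of a safe ball built from $(f,z,u,\mathrm{GAP})$.

Now assume (H3) and $\partial f^*(-u)\neq\emptyset$. The latter holds when $-u$ is in the relative interior of $\operatorname{dom}f^*$. With $\inf\emptyset=+\infty$, define

$$h_i(y):=\inf\{(z_i-s)\,y:\ s\in\partial f_i^*(-u_i-y)\},\qquad \tau_i:=\operatorname{dist}\big(z_i,\partial f_i^*(-u_i)\big).$$

Evaluating $h_i$ amounts to evaluating a one-sided derivative of $f_i^*$. The algorithm takes two crude scales $\rho_-,\rho_+$ such that

$$0<\rho_-\le R(\Gamma)\le\rho_+,\qquad \min\{h_i(\rho_-),h_i(-\rho_-)\}\le-\tfrac12\tau_i\rho_-\ \text{ whenever }\tau_i>0.\tag{4.2}$$

Such scales exist whenever $0<R(\Gamma)<\infty$. Indeed, the last condition holds for all small $\rho_-$ (Lemma B.1), so it can be enforced by halving. Under (H2), for example, $\mathcal E(G)$ contains $u$ and $p$, and $\frac12\|u-p\|\le R(G)\le r_{\rm RYU}$.

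Our main result is the following.

**Theorem 4.2 (Smallest safe ball, up to $1+\varepsilon$).** *Assume (H3) and $\partial f^*(-u)\ne\emptyset$. Let $\Gamma\ge\mathrm{Fitz}_g(x,A^{\mathsf T}u)$, for instance $\Gamma=G$. Let $\rho_\pm$ satisfy (4.2), let $\varepsilon\in(0,1]$, and put $L:=\log\frac{2m\rho_+}{\varepsilon\rho_-}$. A deterministic algorithm returns $(c,r)$ such that*

$$u^\star\in\mathcal E(\Gamma)\subseteq\mathcal B(c,r),\qquad r\le(1+\varepsilon)R(\Gamma).$$

*It uses $O(mL/\varepsilon)$ evaluations of the scalar functions $h_i$ and $O(mL^5/\varepsilon^3)$ operations on real numbers.*

Some tolerance is unavoidable, since computing $R(\Gamma)^2$ exactly is NP-hard (Remark B.4).

The next two results hold under the hypotheses of [18], without separability.

**Theorem 4.3 (Fitzpatrick ball).** *Under (H2), the ball $\mathcal B(c_{\rm RYU},r_{\rm FITZ})$ is safe, where*

$$r_{\rm FITZ}^2:=\frac{\|u-p\|^2}{4}+\frac{\mathrm{Fitz}_g(x,A^{\mathsf T}u)+\mathrm{Fitz}_\omega(-u,z+\alpha p)}{\alpha}.\tag{4.3}$$

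Either Fitzpatrick term may be replaced by an upper bound. For separable functions, each term is a sum of scalar suprema. The center is that of the RYU ball, so a screening test needs no new product with $A^{\mathsf T}$.

For a general loss, it is natural to count evaluations. A *query* returns one of the following:

- the value of $f^*$ at a chosen point;
- a triple $(w,f(w),\nabla f(w))$, where $w$ is a chosen point or the image of a chosen point under $\mathrm{prox}_{tf}$ for a chosen $t>0$.

A *black-box method* is a deterministic procedure that receives $(\alpha,z,u,\mathrm{GAP})$, makes adaptive queries, and returns a ball. The ball must be safe on every problem satisfying (H1)–(H2).

**Theorem 4.4 (Proximal ball).** *Assume (H2) and set*

$$c_{\rm PROX}:=-\nabla f\big(\mathrm{prox}_{\alpha f}(z-\alpha u)\big),\qquad r_{\rm PROX}^2:=\frac{\mathrm{GAP}-\phi(c_{\rm PROX})}{\alpha}-\frac{\|c_{\rm PROX}-u\|^2}{2}.$$

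*i) The ball $\mathcal B(c_{\rm PROX},r_{\rm PROX})$ is safe, and two queries suffice to compute it.*

*ii) On every instance where a black-box method makes fewer than $m/2-2$ queries, it returns a radius of at least $r_{\rm PROX}$.*

Part i) encloses in a ball a region covered by the framework of [20, Section 3]. Proximal remainders in the Fenchel–Young inequality appear in [3]. Part ii) holds instance by instance, not only in the worst case.

The four theorems are proved in Appendix B. We now compare them with earlier balls; these comparisons are proved in Appendix C.

### 4.1. RYU ball

**Proposition 4.5.** *Assume (H2).*

*i) Replacing $\mathrm{Fitz}$ by $\mathrm{Fen}$ in (4.3) gives $r_{\rm RYU}^2$. Hence the RYU ball contains the Fitzpatrick ball.*

*ii) One has $\frac34r_{\rm RYU}^2\le r_{\rm PROX}^2\le r_{\rm RYU}^2$. The constant $\frac34$ is attained. The second inequality is strict unless $\phi(c_{\rm RYU})=\frac\alpha8\|u-p\|^2$.*

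*iii) If $f=\frac12\|b-\cdot\|^2$ and $\alpha=1$, then $\mathcal E(G)$ is the RYU ball.*

A black-box method with few queries can therefore shrink the RYU radius by a factor $\sqrt3/2$ at best. The larger gains below rely on separability.

### 4.2. SLORES and SFER balls

Consider the logistic loss $f(w)=\sum_i\log(1+e^{-w_i})$, for which $\alpha=4$. For $g=\lambda\|\cdot\|_1$, call $(x,u)$ a *sequential pair* if $x$ solves (P) for a parameter $\lambda_0>\lambda$ and $u=(\lambda/\lambda_0)p$. For such pairs, the RYU ball is the SFER ball of [14], which lies inside the SLORES ball of [19]; see [18, Section 4].

**Proposition 4.6.** *Let $f$ be the logistic loss.*

*i) For any $g$, if $u\in(0,1)^m$ and $u\ne p$, then $r_{\rm FITZ}<r_{\rm RYU}$.*

*ii) For sequential pairs with $\lambda_0$ and $x$ fixed,*

$$\lim_{\lambda\uparrow\lambda_0}\frac{r_{\rm FITZ}^2}{r_{\rm RYU}^2}=\frac1{2-\chi},\qquad \chi:=\frac{4\sum_ip_i^2}{\sum_ip_i/(1-p_i)}.$$

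The number $\chi$ is a weighted average of the quantities $4p_i(1-p_i)$. When the classifier is confident, $\chi$ is small and the squared radius is nearly halved.

### 4.3. Rescaled balls and local curvature

One may try to shrink the GAP and RYU balls by rescaling $x$, as in dynamic EDPP. One may also follow [5] and replace $\alpha$ by a strong convexity constant $\alpha'$ of $f^*(-\,\cdot)$ on a convex safe set. This set must contain $u$, and also $p$ for the RYU formula. In the latter case $\frac{\alpha'}2\|u-p\|^2\le F$. In both cases, the squared radius is therefore at least $\mathrm{GAP}/(2\alpha')$.

Even together, these two devices do not come within a constant factor of Theorem 4.2.

**Proposition 4.7.** *There are constants $C,c_0>0$ and sparse logistic problems with $m\to\infty$, each with a sequential pair for $\lambda=\lambda_0/2$, such that the following hold.*

*i) $R(G)\le C/\log m$.*

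*ii) $P(tx)-D(u)\ge c_0$ for all $t\ge0$.*

*iii) Let $\mathcal S$ be a convex set containing every dual feasible point common to the smallest safe regions of all the pairs $(tx,u)$, $t\ge0$. Any strong convexity constant of $f^*(-\,\cdot)$ on $\mathcal S$ is at most $C\log m$.*

On these problems, the radii are as follows.

| Ball | Radius |
|---|---|
| RYU, with any rescaling | $\Omega(1)$ |
| GAP or RYU, with any rescaling and any local constant as in iii) | $\Omega(1/\sqrt{\log m})$ |
| Theorem 4.2 | $O(1/\log m)$ |

## 5. Conclusion

We have determined how far the RYU ball can be improved using the same primal-dual data. With few black-box queries to the loss, the proximal ball is optimal. For separable losses, the smallest safe ball can be approximated in nearly linear time without smoothness, and the gain can be unbounded. These results are theoretical: we have not optimized the constants or measured the effect on solvers.

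## Appendix A. Convex analysis

We use the following standard facts about a proper, closed, convex function $\psi$ [2, Chapters 4–6].

- $\mathrm{Fen}_\psi(a,b)\ge0$, with equality if and only if $b\in\partial\psi(a)$, or equivalently $a\in\partial\psi^*(b)$.
- $\psi$ is the supremum of its affine minorants.
- $\mathrm{prox}_\psi$ is continuous, and $a=\mathrm{prox}_\psi(w)$ if and only if $w-a\in\partial\psi(a)$.
- $\psi$ is finite with $\alpha^{-1}$-Lipschitz gradient if and only if $\psi^*$ is $\alpha$-strongly convex.

The next lemma is classical [8].

**Lemma A.1.** *$0\le\mathrm{Fitz}_\psi\le\mathrm{Fen}_\psi$.*

*Proof.* Taking $a'=\mathrm{prox}_\psi(a+b)$ and $b'=a+b-a'$ gives $\mathrm{Fitz}_\psi(a,b)\ge\|a-a'\|^2$. For any $b'\in\partial\psi(a')$, the equality $\mathrm{Fen}_\psi(a',b')=0$ gives

$$\mathrm{Fen}_\psi(a,b)-\langle a-a',b'-b\rangle=\mathrm{Fen}_\psi(a,b')+\mathrm{Fen}_\psi(a',b)\ge0.\qquad\square$$

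**Lemma A.2.** *Put $\alpha=0$ if (H2) is not assumed. Every $v\in\mathcal E(\Gamma)$ satisfies*

$$\phi(v)+\tfrac\alpha2\|v-u\|^2\le F+\Gamma.$$

*If $z$ is interior to $\operatorname{dom}f$, then $\mathcal E(\Gamma)$ is bounded.*

*Proof.* With $z'$ as in (4.1), we have $z-z'\in\partial\phi(v)$. Since $\phi$ is $\alpha$-strongly convex,

$$F=\phi(u)\ge\phi(v)-\langle z-z',v-u\rangle+\tfrac\alpha2\|v-u\|^2.$$

This proves the inequality. If $z$ is interior to $\operatorname{dom}f$, then $f\le K$ on some ball $\mathcal B(z,s)$ with $s>0$. Hence $\phi(v)\ge f(z)-K+s\|v\|$, which gives boundedness. $\square$

## Appendix B. Proofs related to the construction of the safe balls

### B.1. Proof of Theorem 4.1

i) Take $z'=Ax^\star$ in (4.1). By (3.1) and Lemma A.1,

$$\langle z-z',u^\star-u\rangle=\langle x-x^\star,A^{\mathsf T}u^\star-A^{\mathsf T}u\rangle\le\mathrm{Fitz}_g(x,A^{\mathsf T}u)\le G.$$

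ii) Compatible problems have the same $G$. By i), their dual solutions lie in $\mathcal E(G)$.

Conversely, let $v\in\mathcal E(G)$, with $z'$ as in (4.1). Take $\tilde A=I$ and $\tilde x=z$. By (3.1), $v$ solves the dual of a compatible problem if some finite convex $\tilde g$ satisfies

$$\mathrm{Fen}_{\tilde g}(z,u)=G\qquad\text{and}\qquad v\in\partial\tilde g(z').$$

*Case 1: $v\ne u$.* Let

$$\tilde g(w):=\max\{\langle w-z,v\rangle,\ \langle w-z,u\rangle-G\}.\tag{B.1}$$

Then $\tilde g(z)=0$ and $\mathrm{Fen}_{\tilde g}(z,u)=\sup_w\min\{\langle w-z,u-v\rangle,G\}=G$. By (4.1), the first term attains the maximum at $z'$. Thus $v\in\partial\tilde g(z')$.

*Case 2: $v=u$, and $z'\ne z$ or $G=0$.* Choose $\mu\ge0$ with $\mu\|z-z'\|=G$. The function $\tilde g(w):=\langle w,u\rangle+\mu\|w-z'\|$ has both properties.

*Case 3: $v=u$, $z'=z$ and $G>0$.* For $e\ne0$, put $z_e:=\mathrm{prox}_f(z-u+e)$ and $v_e:=z_e-(z-u+e)$. Then $-v_e\in\partial f(z_e)$ and $(z_e,v_e)\neq(z,u)$. Moreover $(z_e,v_e)\to(z,u)$ as $e\to0$. For small $e$ we thus have $\langle z-z_e,v_e-u\rangle\le G$, and Case 1 or 2 applies to $v_e$. So $v$ is a limit of dual solutions of compatible problems. $\square$

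### B.2. Proof of Theorem 4.2

Write $R:=R(\Gamma)$ and $\mathcal Y:=\mathcal E(\Gamma)-u$. We round $\mathcal Y$ to a grid, find approximate farthest points on that grid, and use them to build the ball.

**Lemma B.1.** *One has $\mathcal Y=\{y:\sum_ih_i(y_i)\le\Gamma\}$ and $h_i(0)=0$. For $y\in\mathbb R$ and $s\in(0,1]$,*

$$h_i(sy)\le s\,h_i(y),\qquad h_i(y)\ge-\tau_i|y|.\tag{B.2}$$

*If $\tau_i>0$, then $\min\{h_i(t),h_i(-t)\}/t\to-\tau_i$ as $t\downarrow0$.*

*Proof.* The map $T_i(y):=z_i-\partial f_i^*(-u_i-y)$ is the subdifferential of the convex function $y\mapsto f_i^*(-u_i-y)+z_iy$. It is monotone, its values are closed intervals, and its domain is an interval containing $0$.

For $y>0$ in this domain, $T_i(y)$ is bounded below by any element of $T_i(0)$. Hence $h_i(y)=y\min T_i(y)$. Similarly, $h_i(y)=y\max T_i(y)$ for $y<0$. The infima defining $h_i$ are therefore attained when finite, which gives the description of $\mathcal Y$. Monotonicity and $\tau_i=\operatorname{dist}(0,T_i(0))$ give (B.2).

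If $\tau_i>0$, either $\max T_i(0)=-\tau_i$ or $\min T_i(0)=\tau_i$. In the first case, $\min T_i(t)\to-\tau_i$ as $t\downarrow0$, by the one-sided continuity of derivatives of convex functions [16, Theorem 24.1]. The second case is symmetric. Together with (B.2), this gives the limit. $\square$

Since $0\in\mathcal Y$, every point of $\operatorname{conv}\mathcal Y$ has norm at most $2R$. Set

$$\eta:=\varepsilon/28,\qquad\theta:=1-\eta,\qquad\delta:=\eta\rho_-/\sqrt m,$$

$$Y:=\{0\}\cup\{\pm\delta\theta^k:\ k\in\mathbb Z,\ \delta/4\le\delta\theta^k\le2\rho_+\}.$$

The grid $Y$ has $O(L/\varepsilon)$ points. The algorithm evaluates each $h_i$ on $Y$ and nowhere else.

The terms $h_i(y_i)$ can have either sign, and the constraint may have no slack. To preserve it, we round each coordinate according to the sign of its term.

**Lemma B.2.** *For every $y\in\mathcal Y$ there is $y'\in\mathcal Y\cap Y^m$ with $\|y'-y\|\le6\eta R$.*

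*Proof.* We choose $y_i'\in Y$ such that $h_i(y_i')\le\theta h_i(y_i)$.

Suppose first that $|y_i|\ge\delta/2$. Take $y_i'=s_iy_i\in Y$, with $s_i\in[\theta,1]$ if $h_i(y_i)<0$ and $s_i\in[\theta^2,\theta]$ otherwise. Such a grid point exists because $|y_i|\le2\rho_+$ and $\theta^2\ge1/2$. By (B.2),

$$h_i(y'_i)\le s_ih_i(y_i)\le\theta h_i(y_i).$$

Suppose now that $|y_i|<\delta/2$. If $h_i(y_i)\ge0$, take $y_i'=0$. Otherwise $\tau_i>0$ by (B.2). Since $\delta\le\rho_-$, conditions (4.2) and (B.2) give $y_i'\in\{\pm\delta\}$ with

$$h_i(y_i')\le-\tau_i\delta/2\le h_i(y_i)\le\theta h_i(y_i).$$

Summing over $i$ gives $\sum_ih_i(y_i')\le\theta\Gamma\le\Gamma$, so $y'\in\mathcal Y$. In all cases $|y_i'-y_i|\le2\eta|y_i|+2\delta$. Hence $\|y'-y\|\le4\eta R+2\eta\rho_-\le6\eta R$. $\square$

For $c\in\operatorname{conv}\mathcal Y$, let $d(c):=\sup_{y\in\mathcal Y}\|y-c\|$. Then $R\le d(c)\le2R$.

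**Lemma B.3.** *Given $c\in\operatorname{conv}\mathcal Y$, one can find $y\in\mathcal Y$ with $\|y-c\|^2\ge(1-14\eta)\,d(c)^2$ in $O(mL^5/\varepsilon^2)$ operations.*

*Proof.* For a vector $y$ indexed by a set $I$ of coordinates, call $q(y):=\sum_{i\in I}(y_i-c_i)^2$ its *profit* and $\sum_{i\in I}h_i(y_i)$ its *cost*. Vectors with entries in $Y$ have profit at most $16m\rho_+^2$.

Put $H:=1+\lceil\log_2m\rceil$, $\zeta:=\eta/H$ and $q_0:=\eta\rho_-^2/(2m)$. Divide the range of profits into the bins

$$[0,q_0)\qquad\text{and}\qquad[q_0(1+\zeta)^j,\ q_0(1+\zeta)^{j+1}),\quad j\ge0.$$

There are $N=O(L^2/\varepsilon)$ bins. Two profits $q,q'$ in the same bin satisfy $q'\ge(1-\zeta)q-q_0$. To *trim* a list of vectors, we keep one vector of least cost in each nonempty bin.

Place the coordinates at the leaves of a balanced binary tree. It has at most $H$ levels and fewer than $2m$ nodes. At leaf $i$, trim the list of points of $Y$ where $h_i$ is finite. At an inner node, form all concatenations of a vector from each child's list, and trim. Vectors are stored through pointers, with their profit and cost. Each node then takes $O(N^2\log N)$ operations, which gives the stated complexity.

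Consider a node whose subtree has $k$ levels and $\nu$ nodes. We claim that for every vector $y$ on its coordinates, with entries in $Y$ and finite cost, its list contains a vector of no greater cost and of profit at least

$$(1-\zeta)^kq(y)-\nu q_0.$$

At a leaf, this follows from the property of the bins. At an inner node, induction gives a concatenation of no greater cost and of profit at least $(1-\zeta)^{k-1}q(y)-(\nu-1)q_0$. One more trimming gives the claim.

At the root, return the most profitable vector of cost at most $\Gamma$. It lies in $\mathcal Y$. By Lemma B.2, some point of $\mathcal Y\cap Y^m$ is at distance at least $(1-6\eta)d(c)$ from $c$. The returned profit is therefore at least

$$(1-\eta)(1-6\eta)^2d(c)^2-\eta\rho_-^2\ \ge\ (1-14\eta)\,d(c)^2.\qquad\square$$

*The algorithm.* We maintain the mean $c$ and the variance $V=\mathbb E\|y-c\|^2$ of a finitely supported probability distribution on $\mathcal Y$. The mean minimizes the expected squared distance, so $V\le R^2$. Start from the point mass at $0$, with $c=0$ and $V=0$, and repeat the following steps.

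1. Compute $y$ by Lemma B.3 and put $q:=\|y-c\|^2$.
2. If $q\le(1+\eta)V$, return the ball with center $u+c$ and squared radius $q/(1-14\eta)$.
3. Otherwise, mix the distribution with the point mass at $y$, giving the latter weight $\beta:=(q-V)/(2q)$. The mean becomes $(1-\beta)c+\beta y$ and the variance becomes

$$(1-\beta)V+\beta(1-\beta)q=V+\frac{(q-V)^2}{4q}.\tag{B.3}$$

*Correctness.* By Lemma B.3, the returned radius is at least $d(c)$, so the ball contains $\mathcal E(\Gamma)$. It is safe by Theorem 4.1. Its squared radius is at most

$$\frac{1+\eta}{1-14\eta}R^2\le(1+\varepsilon)^2R^2.$$

*Number of iterations.* At each iteration, $R^2/2\le(1-14\eta)R^2\le q\le4R^2$. Put $\Delta:=1-14\eta-V/R^2$.

While $\Delta>\eta$, we have $q-V\ge\Delta R^2$, so (B.3) decreases $\Delta$ by at least $\Delta^2/16$. Thus $1/\Delta$ grows by at least $1/16$ per iteration while $\Delta$ stays positive. It follows that $\Delta\le\eta$ after at most $\lceil16/\eta\rceil$ iterations.

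From then on, $R^2-V\le15\eta R^2$. An iteration that does not stop has $q-V\ge\eta q/2$. By (B.3), it increases $V$ by at least $\eta^2R^2/32$. There are at most $480/\eta$ such iterations.

The algorithm therefore calls Lemma B.3 $O(1/\varepsilon)$ times. This proves Theorem 4.2. $\square$

**Remark B.4 (Exact computation is NP-hard).** Let positive integers $n_1,\dots,n_m,\Gamma$ define an instance of Subset Sum. Choose rationals $a_i>0$ of polynomial size with $|a_i^2-n_i|\le1/(5m)$. Take $z=u=0$, and let $f_i^*(s)=n_i|s|/a_i$ on $[-a_i,a_i]$ and $+\infty$ elsewhere. The set $\mathcal E(\Gamma)$ is symmetric about $0$, so $R(\Gamma)^2$ is within $1/5$ of

$$\max\Big\{\sum_in_it_i^2:\ t\in[0,1]^m,\ \sum_in_it_i\le\Gamma\Big\}.$$

This maximum equals $\Gamma$ if a subset sums to $\Gamma$. Otherwise, consider a maximizing vertex. If it is integral, its value is at most $\Gamma-1$. If not, the constraint is tight and there is exactly one fractional entry $j/n_i$, with $j$ an integer. The value is then $\Gamma-j(n_i-j)/n_i\le\Gamma-1/2$. Hence $R(\Gamma)^2$ decides the instance.

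### B.3. Proof of Theorem 4.3

Let $\Gamma=\mathrm{Fitz}_g(x,A^{\mathsf T}u)$ and $v\in\mathcal E(\Gamma)$, with $z'$ as in (4.1). Since $z'\in\partial f^*(-v)$, we have $z'+\alpha v\in\partial\omega(-v)$. Therefore

$$\mathrm{Fitz}_\omega(-u,z+\alpha p)\ge\langle v-u,\ z'+\alpha v-z-\alpha p\rangle\ge\alpha\langle v-u,v-p\rangle-\Gamma.$$

Now $\langle v-u,v-p\rangle=\|v-c_{\rm RYU}\|^2-\frac14\|u-p\|^2$. Thus $\|v-c_{\rm RYU}\|\le r_{\rm FITZ}$, and Theorem 4.1 concludes the proof. $\square$

### B.4. Proof of Theorem 4.4

Write $c:=c_{\rm PROX}$ and $Q(v):=\phi(v)+\frac\alpha2\|v-u\|^2$. Then $\alpha r_{\rm PROX}^2=\mathrm{GAP}-Q(c)$.

i) The point $w=\mathrm{prox}_{\alpha f}(z-\alpha u)$ satisfies $z-w+\alpha(c-u)=0$ and $z-w\in\partial\phi(c)$. Hence $c$ minimizes the $2\alpha$-strongly convex function $Q$. Theorem 4.1 and Lemma A.2 give

$$Q(c)+\alpha\|u^\star-c\|^2\le Q(u^\star)\le\mathrm{GAP},$$

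so the ball is safe. Since $\phi(c)=f(z)-f(w)+\langle z-w,c\rangle$, one query at $z$ and one proximal query suffice.

ii) Let $\mathcal V$ be the span of $z,u,p,c$, of the points where $f^*$ was queried, and of the returned vectors $w,\nabla f(w)$. With $N<m/2-2$ queries, $\dim\mathcal V\le2N+4<m$. Let $\Pi$ be the orthogonal projector onto $\mathcal V$, and let $e\perp\mathcal V$ be a unit vector.

We may assume $r_{\rm PROX}>0$. Fix $0<\rho<r_{\rm PROX}$ and put $v:=c+\rho e$. We build a problem with the same input, the same answers, and dual solution $v$.

*The new loss.* Let $\xi:=\alpha(r_{\rm PROX}^2-\rho^2)>0$. Choose an affine minorant $\ell_0$ of $\omega$ with $\ell_0(-u)\ge\omega(-u)-\xi$. Define

$$\ell(s):=\ell_0(\Pi s)-\frac{\langle e,s\rangle}{\rho}\big(\omega(-c)-\ell_0(-c)\big),$$

$$\tilde f^*(s):=\max\{\omega(\Pi s),\ell(s)\}+\frac\alpha2\|s\|^2.$$

The function $\tilde f^*$ is proper, closed and $\alpha$-strongly convex. Its conjugate $\tilde f$ therefore satisfies (H2).

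*The answers are unchanged.* We have $\tilde f^*=f^*$ on $\mathcal V$, and $\tilde f^*(s)\ge f^*(\Pi s)$ for all $s$. If $w$ and $\nabla f(w)$ lie in $\mathcal V$, then

$$\langle w,s\rangle-\tilde f^*(s)\le\langle w,\Pi s\rangle-f^*(\Pi s)\le f(w),$$

with equality at $s=\nabla f(w)$. Hence $\tilde f(w)=f(w)$ and $\nabla\tilde f(w)=\nabla f(w)$. A proximal point $w$ is characterized by the value of $w+t\nabla f(w)$, so proximal answers are preserved too. Applying this to $w=z$ also gives $\mathrm{Fen}_{\tilde f}(z,-u)=F$.

*The point $v$ is a dual solution.* We have $\ell(-v)=\omega(-c)=\omega(-\Pi v)$. Hence $z':=\nabla\ell-\alpha v$ belongs to $\partial\tilde f^*(-v)$. Moreover,

$$\begin{aligned}\langle z-z',v-u\rangle&=\langle z,c-u\rangle+\ell(-v)-\ell(-u)+\alpha\langle c,c-u\rangle+\alpha\rho^2\\&\le\langle z,c-u\rangle+\omega(-c)-\omega(-u)+\alpha\langle c,c-u\rangle+\alpha r_{\rm PROX}^2\\&=Q(c)-F+\alpha r_{\rm PROX}^2=G.\end{aligned}$$

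Since $v\ne u$, Case 1 of Section B.1 applies to $\tilde f$. With $\tilde g$ from (B.1), the problem $(\tilde f,\tilde g,I)$ has gap $F+G$ at $(z,u)$ and zero gap at $(z',v)$.

The method returns the same ball on this problem, so that ball contains $c+\rho e$. The same argument with $-e$ shows that it contains $c-\rho e$. Its radius is thus at least $\rho$. Letting $\rho\uparrow r_{\rm PROX}$ ends the proof. $\square$

## Appendix C. Proofs of the connections with existing results

### C.1. Proof of Proposition 4.5

Put $d:=\|u-p\|$.

i) Since $z+\alpha p\in\partial\omega(-p)$,

$$\mathrm{Fen}_\omega(-u,z+\alpha p)=\omega(-u)-\omega(-p)+\langle z+\alpha p,u-p\rangle=F-\tfrac\alpha2d^2.$$

The substitution in (4.3) gives $d^2/4+(G+F)/\alpha-d^2/2=r_{\rm RYU}^2$. The inclusion follows from Lemma A.1.

ii) Recall from Section B.4 that $\alpha r_{\rm PROX}^2=\mathrm{GAP}-\min Q$. The function $\phi$ is $\alpha$-strongly convex, with minimum $\phi(p)=0$. Hence

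$$Q(v)\ge\tfrac\alpha2\|v-p\|^2+\tfrac\alpha2\|v-u\|^2=\tfrac\alpha4d^2+\alpha\|v-c_{\rm RYU}\|^2.$$

So $\min Q\ge\alpha d^2/4$, with equality if and only if $\phi(c_{\rm RYU})=\alpha d^2/8$. This gives the second inequality and its equality case.

At $v=\frac34p+\frac14u$, strong convexity gives $\phi(v)\le\frac14F-\frac3{32}\alpha d^2$. Therefore $\min Q\le\frac14\mathrm{GAP}+\frac3{16}\alpha d^2$, which is the first inequality.

For equality, take $m=n=\alpha=1$, $A=1$, $f^*(s)=\frac12s^2+\frac12|s|$, $g(w)=w$ and $(x,u)=(0,1)$. Then $p=0$, $\mathrm{GAP}=1$ and $\min Q=Q(1/4)=7/16$. Thus $r_{\rm PROX}^2=9/16$ and $r_{\rm RYU}^2=3/4$.

iii) Here $z-z'=v-p$ in (4.1), and $F=d^2/2$. So $\mathcal E(G)$ is the ball with center $c_{\rm RYU}$ and squared radius $G+d^2/4=r_{\rm RYU}^2$. $\square$

### C.2. Proof of Proposition 4.6

For the logistic loss, $-v=\nabla f(z')$ if and only if $v\in(0,1)^m$ and $z'=-\operatorname{logit}v$. The function $S(s):=\operatorname{logit}s-4s$ is smooth and strictly increasing on $(0,1)$. We have

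$$\mathrm{Fitz}_\omega(-u,z+4p)=\sum_i\sup_{0<s<1}(s-u_i)\big(S(p_i)-S(s)\big),$$

$$\mathrm{Fen}_\omega(-u,z+4p)=\sum_i\int_{u_i}^{p_i}\big(S(p_i)-S(s)\big)\,ds.$$

i) The $i$-th supremum is attained between $u_i$ and $p_i$. It is the area of a rectangle contained in the region measured by the $i$-th integral. Since $S$ is continuous and strictly increasing, the rectangle has strictly smaller area when $u_i\ne p_i$. Lemma A.1 and Proposition 4.5 i) give the claim.

ii) A sequential pair has $A^{\mathsf T}u\in\partial g(x)$, so $\mathrm{Fitz}_g(x,A^{\mathsf T}u)=G=0$. Put $t:=1-\lambda/\lambda_0$, so that $p_i-u_i=tp_i$. By Taylor expansion, the $i$-th supremum is $\frac14S'(p_i)p_i^2t^2+o(t^2)$ and the $i$-th integral is $\frac12S'(p_i)p_i^2t^2+o(t^2)$.

Let $W:=\sum_ip_i/(1-p_i)$. Then $\sum_iS'(p_i)p_i^2=(1-\chi)W$ and $\|u-p\|^2=\chi Wt^2/4$. Hence

$$r_{\rm FITZ}^2=\frac{Wt^2}{16}+o(t^2),\qquad r_{\rm RYU}^2=\frac{(2-\chi)Wt^2}{16}+o(t^2).\qquad\square$$

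### C.3. Proof of Proposition 4.7

Let $k\ge5$ be a large integer and $m=k+k^2$. Let $I_1$ consist of the first $k$ indices and $I_2$ of the other $k^2$. For $i\in I_j$, put

$$u_i:=k^{-j},\qquad p_i:=2u_i,\qquad z_i:=-\operatorname{logit}p_i>0.$$

Let $A$ be the single column $z$. Take $x=1$, $\lambda_0=\langle z,p\rangle$ and $\lambda=\lambda_0/2$. By (3.1), $x$ solves (P) for $\lambda_0$, so $(x,u)$ is a sequential pair.

Since $A^{\mathsf T}u=\lambda$, each pair $(tx,u)$ with $t\ge0$ has $G=0$. Its smallest safe region is

$$\mathcal E_t=\{v\in(0,1)^m:\ \langle\operatorname{logit}v+tz,\ v-u\rangle\le0\}.$$

i) Let $v\in\mathcal E_1$, so that

$$\sum_i(\operatorname{logit}v_i-\operatorname{logit}p_i)(v_i-u_i)\le0.$$

A term is negative only if $u_i<v_i<p_i$. It is then at least $-u_i$, because $\operatorname{logit}p_i-\operatorname{logit}u_i\le\log(8/3)<1$. The positive terms therefore sum to at most $\sum_iu_i=2$.

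If $v_i\ge k^{1/4}p_i$, the $i$-th term is at least $\frac14(\log k)(v_i-u_i)$. These coordinates of $v-u$ have $\ell_1$-norm at most $8/\log k$. The other coordinates have Euclidean norm at most $k^{1/4}\|p\|\le3k^{-1/4}$. Hence

$$R(G)\le\frac8{\log k}+3k^{-1/4}=O(1/\log m).$$

ii) Define $v$ by

$$v_1:=\frac1k+\frac1{100\log k},\qquad v_i:=\frac5{4k}\ \ (i\in I_1,\ i\neq1),\qquad v_i:=\frac{1-a}{k^2}\ \ (i\in I_2),$$

where $a$ is chosen so that $\langle z,v-u\rangle=0$. As $k\to\infty$, the ratio of the values of $z$ on $I_1$ and $I_2$ tends to $1/2$, so $a\to1/8$. For large $k$, we have $v\in(0,1)^m$ and $A^{\mathsf T}v=\lambda$. Thus $v$ is dual feasible.

The number $\Sigma:=\langle\operatorname{logit}v+tz,v-u\rangle$ does not depend on $t$. Evaluating it at $t=1$ gives

$$\lim_{k\to\infty}\Sigma=\frac1{100}+\frac14\log\frac58-\frac18\log\frac7{16}=\frac1{100}-\frac18\log\frac{28}{25}<0,$$

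where we used $\log\frac{28}{25}\ge\frac3{28}$. So $\Sigma\le-c_0$ for some $c_0>0$ and all large $k$. In particular, $v\in\mathcal E_t$ for every $t\ge0$. Weak duality and convexity give

$$P(tx)-D(u)\ge D(v)-D(u)=f^*(-u)-f^*(-v)\ge\langle\operatorname{logit}v,u-v\rangle=-\Sigma\ge c_0.$$

iii) Let $v'$ be obtained from $v$ by exchanging its first two entries, which differ for large $k$. By symmetry, both $v$ and $v'$ belong to $\mathcal S$. At their midpoint, the first two entries equal $s:=(v_1+v_2)/2$, and $\frac1{200\log k}\le s\le\frac12$. The second derivative of $f^*(-\,\cdot)$ at this point, in the unit direction of $v-v'$, is

$$\frac1{s(1-s)}\le400\log k.$$

This bounds every strong convexity constant on $\mathcal S$. $\square$
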